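\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Muon}{\textsf{Muon}}

\title{\bf The Price of Inexactness:\\ Optimal Sample Complexity for the Approximate Muon Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Muon{} optimizer orthogonalizes its momentum only approximately. Shulgin et al.\ modeled this step as a linear minimization oracle (LMO) with error $\delta<1$, and proved that $\mathcal O((1-\delta)^{-4}\varepsilon^{-4})$ stochastic gradients suffice to find an $\varepsilon$-stationary point. Later analyses relax the error model but keep the fourth power. We show that the optimal power is one. Feeding the oracle's past answers back into the momentum reduces the leading term to $\mathcal O((1-\delta)^{-1}\varepsilon^{-4})$ in every norm, with one gradient and one oracle call per iteration. For the spectral norm on matrices with $r$ rows, we prove that methods which linearly combine gradients and oracle answers need $\Theta(\min\{(1-\delta)^{-1},\sqrt r\})$ times as many samples as exact \Muon{} as $\varepsilon\to0$, even when oracle calls are free. The algorithm has to be changed to obtain this gain: without feedback, the fourth power is unavoidable for every constant step size and momentum.
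\end{abstract}

\section{Introduction}

\Muon{} \citep{jordan2024muon} trains a weight matrix by moving it along the polar factor of its momentum. This direction solves a linear minimization problem over the spectral-norm ball, which places the method in a family defined for arbitrary norms \citep{pethick2025,kovalev2025}. Implementations approximate the polar factor by a few Newton--Schulz steps or by a low-rank computation. A basic question is how many additional training samples this approximation costs.

\citet{shulgin2025} gave an upper bound. If the computed direction is within distance $\delta<1$ of the exact one, their Theorem~2 yields a sample complexity with leading term
\begin{equation}\label{eq:old}
\frac{1}{(1-\delta)^4}\cdot\frac{L\Delta^0\rho^2\sigma^2}{\varepsilon^4}.
\end{equation}
Here $L$ is the smoothness constant, $\Delta^0$ the initial gap, $\sigma^2$ the gradient variance, and $\rho$ a norm-comparison constant. The second factor is the complexity with an exact oracle. The first factor is large for cheap approximations, which barely amplify small singular values and so have $\delta$ close to one.

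This paper determines how much of that factor is due to the oracle and how much to the algorithm. One power of $(1-\delta)^{-1}$ is due to the oracle. The other three are a real loss of the standard recursion, and a linear feedback term removes them.

\subsection{Contributions}

$\bullet$ \textbf{A faster rate from the same oracle.}
Algorithm~\ref{alg:main} improves the factor in the leading $K^{-1/4}$ term of the rate from $(1-\delta)^{-1}$ to $(1-\delta)^{-1/4}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}). The result holds in every norm and under a weaker oracle assumption. Up to an absolute constant, the full bound is never worse than that of \citet{shulgin2025}.

$\bullet$ \textbf{A matching lower bound.}
The new dependence is optimal among span methods, already for the spectral norm (Theorem~\ref{thm:lower}). This determines their sample complexity up to an absolute constant, for every $\delta\in[0,1]$, every number of rows $r\geq2$, and all small $\varepsilon$ (Corollary~\ref{cor:tight}).

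$\bullet$ \textbf{A separation from the standard recursion.}
Without feedback, \eqref{eq:old} is attained for every constant step size and momentum (Theorem~\ref{thm:plain}). No sharper analysis of that method can give our rate.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Factor & Reference\\
\midrule
Inexact \Muon{} & $\mathcal O((1-\delta)^{-4})$ & \citet{shulgin2025,qian2026}\\
Inexact \Muon{} & $\Omega((1-\delta)^{-4})$ & Theorem~\ref{thm:plain}\\
Inexact \Muon{} with feedback & $\mathcal O((1-\delta)^{-1})$ & Corollary~\ref{cor:rate}\\
Best span method, spectral norm & $\Theta(\min\{(1-\delta)^{-1},\sqrt r\})$ & Corollary~\ref{cor:tight}\\
\bottomrule
\end{tabular}
\caption{The factor multiplying $L\Delta^0\rho^2\sigma^2\varepsilon^{-4}$ in the worst-case sample complexity, for small $\varepsilon$.}
\end{table}

\subsection{Related work}

The analyses of exact LMO methods by \citet{pethick2025} and \citet{kovalev2025} follow the momentum-tracking argument of \citet{cutkosky2020}. \citet{shulgin2025}, the closest work to ours, extended that argument to additive oracle errors. \citet{choudhury2026} and \citet{qian2026} replaced the additive error by conditions on the size and alignment of the direction, and we adopt their model. They also treat heavy-tailed noise and generalized smoothness, respectively, which we do not. In both papers, and in the distributed analysis of \citet{malinovsky2026}, the alignment constant divides the whole bound, which produces the fourth power in \eqref{eq:old}. Other papers study the Newton--Schulz map itself \citep{kim2026,peng2026,li2026}.

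For exact updates, \citet{hubler2026} and \citet{zhang2026} showed that \Muon{} has optimal dimension dependence. \citet{tao2026} proved tight bounds for exact \Muon{}, SGD and momentum SGD. Our Theorem~\ref{thm:lower} builds on the zero-chain function of \citet{carmon2020} and the noise model of \citet{arjevani2023}. Its new ingredient is a lifting that keeps the method inside a subspace on which the chain is longer, by a factor of up to $(1-\delta)^{-1}$.

Our algorithm is related to error feedback \citep{seide2014,karimireddy2019}, versions of which have been combined with orthogonalized updates \citep{ahn2025,parshakova2026}. Letting earlier oracle answers correct the next query is familiar from online learning with approximation oracles \citep{kakade2009,hazan2018} and from projection-free convex optimization \citep{asgari2022}. We take from \citet{cutkosky2023} the idea of certifying stationarity through an average of gradients at nearby points. To our knowledge, none of these works improves the exponent in \eqref{eq:old} or proves a lower bound in terms of $\delta$.

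\section{From Additive Error to Alignment}

Let $\mathcal X$ be a finite-dimensional inner product space with Euclidean norm $\|\cdot\|_2$. Let $\|\cdot\|$ be any norm on $\mathcal X$, let $\|\cdot\|_\star$ be its dual, and let $\rho$ satisfy $\|z\|_\star\le\rho\|z\|_2$ for all $z$. Since $\|z\|_2^2\le\|z\|\|z\|_\star$, we also have $\|z\|_2\le\rho\|z\|$. The \emph{spectral setting} is $\mathcal X=\R^{r\times n}$ with $r\le n$, where $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_2$ are the spectral, nuclear and Frobenius norms, and $\rho=\sqrt r$.

\paragraph{The inexact update.}
Given stochastic gradients $g^k$, the standard recursion is
\begin{equation}\label{eq:plain}
m^{k+1}=(1-\alpha)m^k+\alpha g^k,\qquad x^{k+1}=x^k+\gamma\hat d^k,
\end{equation}
where $\hat d^k$ is the oracle's answer to the query $m^{k+1}$. In the model of \citet{shulgin2025}, the answer $\hat d$ to a query $m$ satisfies
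\begin{equation}\label{eq:additive}
\|\hat d-d\|\le\delta\quad\text{for some }d\in\operatorname{argmin}\{\inp{m}{d'}:\|d'\|\le1\}.
\end{equation}
Their bound on the average expected dual gradient norm after $K$ steps has order
\begin{equation}\label{eq:oldbound}
\frac1{1-\delta}\left[\frac{\Delta^0}{K\gamma}+\frac{L\gamma}{\alpha}+\rho\sigma\sqrt\alpha+\frac{\rho\sigma}{\alpha K}\right].
\end{equation}

\paragraph{The origin of the fourth power.}
To make \eqref{eq:oldbound} at most $\varepsilon$, each term in the bracket must be at most $(1-\delta)\varepsilon$. The noise term $\rho\sigma\sqrt\alpha$ then costs two powers of $1-\delta$ in $\alpha$. The lag term $L\gamma/\alpha$ costs a third in $\gamma$, and the first term costs a fourth in $K$. The first three powers pay for a gradient estimate of accuracy $(1-\delta)\varepsilon$, although the target is only $\varepsilon$. Our method does not form such an estimate.

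\paragraph{Modeling inexactness.}
The upper bound uses the following condition, which is that of \citet{choudhury2026}, rescaled and stated for a general norm.

\begin{assumption}[Aligned LMO]\label{as:lmo}
There is $\kappa\in(0,1/2]$ such that, conditionally on the query $m$ and on the past, the answer $\hat d$ satisfies
\[
\E\|\hat d\|^2\le1,\qquad \E\inp{m}{\hat d}\le-\kappa\|m\|_\star .
\]
\end{assumption}

The restriction $\kappa\le1/2$ loses only a constant, because $\kappa$ can always be decreased. If $\hat d$ satisfies \eqref{eq:additive} with $\delta<1$, then $\hat d/2$ satisfies Assumption~\ref{as:lmo} with
\[
\kappa=(1-\delta)/2 .
\]
Appendix~\ref{app:oracles} verifies this and gives other examples.

\section{Main Theoretical Results}

We minimize $f:\mathcal X\to\R$ from a deterministic starting point $x^0$. The assumptions on $f$ and on the noise are those used by \citet{shulgin2025}.

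\begin{assumption}\label{as:smooth}
The function $f$ is differentiable, $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$, and $f(x^0)-\inf f\le\Delta^0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The stochastic gradient is $g^k=\nabla f(x^k)+\xi^k$, where $\E[\xi^k\mid\cF_k]=0$ and $\E[\|\xi^k\|_2^2\mid\cF_k]\le\sigma^2$. Here $\cF_k$ is the history before $g^k$ is drawn.
\end{assumption}

The constants $L,\Delta^0,\sigma$ are upper bounds, and we take them to be positive. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Upper bound}

Algorithm~\ref{alg:main} adds one term to the momentum update. This term is the last direction minus a damped running average of the earlier directions. Setting $\lambda=0$ gives back \eqref{eq:plain}. The term can be added to the momentum buffer as soon as it is computed, so only $v^k$ needs additional storage.

\begin{algorithm}[h]
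\caption{Inexact Generalized \Muon{} with Feedback}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, step size $\gamma$, momentum $\alpha$, gain $\lambda$, alignment $\kappa$. Set $m^0=u^0=v^0=0$.
\For{$k=0,1,\dots,K-1$}
\State Draw a stochastic gradient $g^k$ at $x^k$
\State $m^{k+1}=(1-\alpha)m^k+\alpha(g^k+\lambda u^k)$
\State Query the inexact LMO at $m^{k+1}$ and receive $\hat d^k$
\State $x^{k+1}=x^k+\gamma\hat d^k$
\State $u^{k+1}=\hat d^k-(1-\kappa)v^k$
\State $v^{k+1}=(1-\alpha)v^k+\alpha\hat d^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The query $m^{k+1}$ is a moving average of true gradients plus the perturbation $\lambda p^k$, where
\begin{equation}\label{eq:p}
p^k:=\sum_{i=0}^k\alpha(1-\alpha)^{k-i}\left(u^i+\xi^i/\lambda\right).
\end{equation}
The key lemma limits the harm this perturbation can do, whichever directions the oracle returns.

\begin{lemma}[Feedback Inequality]\label{lem:feedback}
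Let Assumptions~\ref{as:lmo} and~\ref{as:noise} hold, with $\lambda>0$ and $\alpha\in(0,1/2]$. Put $V:=\frac1K\sum_{k=0}^{K-1}\E\|v^k\|_2^2$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\inp{p^k}{\hat d^k}\ \ge\ \frac{3\kappa}{8}V-\frac{3\alpha\sigma^2}{2\lambda^2}-4\alpha\rho^2 .
\]
\end{lemma}

\textbf{Commentary on the proof.}
The usual analysis bounds the correlation between the averaged noise and $\hat d^k$ by a product of norms, which is of order $\sqrt\alpha$. With feedback, a quadratic potential telescopes and leaves errors of order $\alpha$. The feedback itself may be large, so a small query does not imply a small gradient. However, the moving average of $u^k$ at the slower rate $\alpha\kappa$ is exactly $\kappa v^k$, which the lemma controls. We therefore prove descent on the time scale $1/\alpha$ and certify stationarity on the longer time scale $1/(\alpha\kappa)$.

\begin{theorem}[General Result]\label{thm:upper}
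Let Assumptions~\ref{as:lmo}--\ref{as:noise} hold. For all $\gamma,\lambda>0$, $\alpha\in(0,1/2]$ and $K\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|_\star\le
\frac1\kappa\left[\frac{5\Delta^0}{K\gamma}+\frac{5L\gamma}{\alpha}+\frac{2\alpha\sigma^2}{\lambda}+2\lambda\rho^2(2\alpha+\kappa^3)\right].
\]
\end{theorem}

For the best gain $\lambda$, the last two terms in the bracket sum to $4\rho\sigma\sqrt{\alpha(2\alpha+\kappa^3)}$. When $\alpha\le\kappa^3$, this is of order $\kappa^{3/2}$ times the noise term in \eqref{eq:oldbound}. Tuning the other parameters gives the rate.

\begin{corollary}[Tuned Parameters]\label{cor:rate}
Under the conditions of Theorem~\ref{thm:upper}, choose
\[
\alpha=\min\left\{\frac12,\ \Big(\frac{L\Delta^0}{\kappa^3\rho^2\sigma^2K}\Big)^{1/2},\ \Big(\frac{L\Delta^0}{\rho^2\sigma^2K}\Big)^{1/3}\right\},\qquad
\gamma=\sqrt{\frac{\alpha\Delta^0}{LK}},\qquad
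\lambda=\frac\sigma\rho\sqrt{\frac{\alpha}{2\alpha+\kappa^3}} .
\]
Then
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|_\star\le
14\Big(\frac{L\Delta^0\rho^2\sigma^2}{\kappa K}\Big)^{1/4}
+\frac{16}{\kappa}\Big(\frac{L\Delta^0\rho\sigma}{K}\Big)^{1/3}
+\frac{15}{\kappa}\Big(\frac{L\Delta^0}{K}\Big)^{1/2}.
\end{equation}
In particular, a uniformly chosen iterate $\hat x$ satisfies $\E\|\nabla f(\hat x)\|_\star\le\varepsilon$ after
\[
K=\mathcal O\left(1+\frac{L\Delta^0\rho^2\sigma^2}{\kappa\,\varepsilon^4}+\frac{L\Delta^0\rho\sigma}{\kappa^3\varepsilon^3}+\frac{L\Delta^0}{\kappa^2\varepsilon^2}\right)
\]
iterations. The $\varepsilon^{-4}$ term dominates the last two when $\varepsilon\le\kappa^2\rho\sigma$.
\end{corollary}

With $\kappa=(1-\delta)/2$, this replaces the fourth power in \eqref{eq:old} by the first. The lower-order terms cause no loss for small $K$. To see this, put $a=(L\Delta^0\rho^2\sigma^2/K)^{1/4}$ and $b=(L\Delta^0/K)^{1/2}$. By the AM--GM inequality, \eqref{eq:oldbound} is $\Omega((a+b)/\kappa)$ for all $\gamma>0$ and $\alpha\in(0,1]$. The terms of \eqref{eq:rate} have orders $a/\kappa^{1/4}$, $a^{2/3}b^{1/3}/\kappa$ and $b/\kappa$, and each is at most $(a+b)/\kappa$.

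Feedback also changes how the parameters depend on precision. For large $K$, Corollary~\ref{cor:rate} takes $\gamma\propto(1-\delta)^{-3/4}$ and $\alpha\propto(1-\delta)^{-3/2}$. The step size thus grows with the error, whereas the tuning of \citet{shulgin2025} reduces it.

\subsection{Lower bounds}

A lower bound in terms of $\delta$ must restrict the method, since an unrestricted method could ignore the oracle and compute an SVD. We use the usual linear-span restriction.

A \emph{span method} starts at $x^0=0$ and maintains a subspace $\cW$, initially $\{0\}$. In each of finitely many steps, it selects an element of $\cW$, requests either a stochastic gradient or an LMO answer there, and adds the response to $\cW$. It then outputs some $\hat x\in\cW$. Its choices may be randomized and may use any information except future gradient noise. We count only the gradient requests. This class contains \eqref{eq:plain} and Algorithm~\ref{alg:main}. It also allows Nesterov momentum, minibatches, error feedback, adaptive scalar step sizes, and inner loops of oracle calls.

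One fixed oracle suffices for the lower bound. For a compact SVD $m=U\operatorname{diag}(s_i)V^\top$ with largest singular value $s_1$, let
\begin{equation}\label{eq:oracle}
\mathsf O_\delta(m):=-U\operatorname{diag}\big(\max\{s_i/s_1,\,1-\delta\}\big)V^\top,\qquad \mathsf O_\delta(0):=0 .
\end{equation}
This oracle satisfies \eqref{eq:additive} with $d=-UV^\top$.

\begin{theorem}[All Span Methods]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $r\ge2$, $\delta\in[0,1]$ and $L,\Delta^0,\sigma>0$. For every sufficiently small $\varepsilon>0$, there are $n\ge r$ and a problem in the spectral setting on $\R^{r\times n}$, satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, on which every span method that uses $\mathsf O_\delta$ and at most
\[
c\,\min\left\{\frac1{1-\delta},\sqrt r\right\}\frac{rL\Delta^0\sigma^2}{\varepsilon^4}
\]
stochastic gradients has $\E\|\nabla f(\hat x)\|_\star>\varepsilon$. For $\delta=1$, the minimum is $\sqrt r$.
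\end{theorem}

The cap at $\sqrt r$ is necessary. A span method can always form $-m/\|m\|_2$ without the oracle, and this direction satisfies Assumption~\ref{as:lmo} with $\kappa=1/(2\sqrt r)$. Applying Corollary~\ref{cor:rate} to the better of the two directions gives a matching upper bound.

\begin{corollary}[Optimal Complexity]\label{cor:tight}
Fix $r\ge2$, $\delta\in[0,1]$ and $L,\Delta^0,\sigma>0$. Consider the worst case over widths $n$, problems satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} in the spectral setting, and oracles satisfying \eqref{eq:additive}. For all sufficiently small $\varepsilon$, the best span method needs
\[
\Theta\left(\min\left\{\frac1{1-\delta},\sqrt r\right\}\frac{rL\Delta^0\sigma^2}{\varepsilon^4}\right)
\]
stochastic gradients to reach $\E\|\nabla f(\hat x)\|_\star\le\varepsilon$. The implied constants are absolute.
\end{corollary}

At $\delta=0$ this is the known linear dependence on $r$ \citep{hubler2026,zhang2026}. At $\delta=1$ it shows that the optimal dependence without any orthogonalization is $r^{3/2}$. This is smaller than the $r^2$ proved by \citet{tao2026} for SGD and momentum SGD. The results are compatible, because theirs concerns those two recursions, with the momentum initialized at the first gradient.

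The last theorem shows that the standard recursion does not reach this complexity.

\begin{theorem}[The Recursion without Feedback]\label{thm:plain}
There is an absolute constant $c>0$ with the following property. Consider the spectral setting with any $n\ge r\ge2$. Let $0<1-\delta\le1/500$ and $0<\varepsilon\le\sqrt{L\Delta^0/40}$. For every $\gamma>0$ and $\alpha\in(0,1]$, there are a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} and oracle answers satisfying \eqref{eq:additive} such that \eqref{eq:plain}, started from $x^0=0$ and $m^0\in\{0,g^0\}$, satisfies with probability at least $1/2$
\[
\|\nabla f(x^k)\|_\star\ge\varepsilon\qquad\text{for all }\ 0\le k\le\frac{c}{(1-\delta)^4}\cdot\frac{rL\Delta^0\sigma^2}{\varepsilon^4}.
\]
\end{theorem}

The answers in Theorem~\ref{thm:plain} may depend on the iteration, as the model of \citet{shulgin2025} permits. When $1-\delta>1/500$, the factor $(1-\delta)^{-4}$ is bounded, and Theorem~\ref{thm:lower} already shows that \eqref{eq:old} is tight.

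\subsection{Extensions and generalizations}

\paragraph{Finitely many Newton--Schulz steps.}
Appendix~\ref{app:oracles} shows that $q$ steps of the quintic iteration used in \Muon{} give $\kappa^{-1}=2(1+\sqrt{r/3^q})$ in exact arithmetic. No lower bound on the singular values is needed. The leading term for Algorithm~\ref{alg:main} is therefore
\[
\mathcal O\left(\Big(1+\sqrt{r/3^q}\Big)\frac{rL\Delta^0\sigma^2}{\varepsilon^4}\right).
\]
Inserting the same alignment constant into \eqref{eq:oldbound} gives a factor of order $(1+r/3^q)^2$.

\paragraph{Layer-wise updates.}
Suppose $x=(x_1,\dots,x_p)$, and block $i$ has a norm $\|\cdot\|_{(i)}$ and an oracle with $\|\hat d_i\|_{(i)}\le1$ and alignment $\kappa_i$. The norm $\max_i\|x_i\|_{(i)}$ has dual $\sum_i\|\cdot\|_{(i)\star}$. Theorem~\ref{thm:upper} applies in this norm with $\kappa=\min_i\kappa_i$.

\section{Conclusion}

For span methods, an LMO with error $\delta$ multiplies the leading sample complexity by $(1-\delta)^{-1}$ in the worst case, with a cap of $\sqrt r$ in the spectral setting. Linear feedback attains this factor, while the standard recursion pays $(1-\delta)^{-4}$.

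Several questions remain. The lower bounds use worst-case oracles, so they do not determine the complexity for the Newton--Schulz map itself. Theorem~\ref{thm:lower} uses matrices whose width grows as $\varepsilon\to0$. We have not shown that the lower-order terms in \eqref{eq:rate} are optimal. Finally, our tuning uses the problem constants, and we have not tested the method experimentally.

\appendix

\section{Justification of the Oracle Model}\label{app:oracles}

\paragraph{Additive error.}
If \eqref{eq:additive} holds with $\delta<1$, then $\|\hat d\|\le2$ and
\[
\inp m{\hat d}\le\inp md+\delta\|m\|_\star=-(1-\delta)\|m\|_\star .
\]
Hence $\hat d/2$ satisfies Assumption~\ref{as:lmo} with $\kappa=(1-\delta)/2$.

The remaining examples are in the spectral setting, and each returns $0$ at $m=0$.

\paragraph{Normalization and truncation.}
The direction $\hat d=-m/\|m\|_2$ has $\|\hat d\|\le1$ and $\inp m{\hat d}=-\|m\|_2\le-\|m\|_\star/\sqrt r$. The negative polar factor of a best rank-$j$ approximation of $m$ allows $\kappa=\min\{j/r,1/2\}$, because the $j$ largest singular values sum to at least $(j/r)\|m\|_\star$.

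\paragraph{Newton--Schulz.}
Alignment bounds without a spectral gap appear in \citet{choudhury2026} and \citet{chang2026}. We derive a version that displays the number of steps.

Let $\phi(t)=3.4445t-4.7750t^3+2.0315t^5$. Its positive critical points are a local maximum near $0.5545$, with value below $1.21$, and a local minimum near $1.0501$, with value above $0.68$. Also $\phi(5/4)<1.18$, and $\phi(t)\ge3t$ on $[0,0.3]$. Thus $\min\{3t,2/3\}\le\phi(t)\le5/4$ on $[0,5/4]$. By induction, the $q$-fold composition $\phi_q$ satisfies
\[
\min\{3^qt,\,2/3\}\le\phi_q(t)\le5/4\qquad(0\le t\le1).
\]
Write $m/\|m\|_2=U\operatorname{diag}(s_i)V^\top$ and take $\hat d=-\frac45U\operatorname{diag}(\phi_q(s_i))V^\top$, so that $\|\hat d\|\le1$. Put $B=\sum_is_i\min\{3^qs_i,1\}$. Then $-\inp m{\hat d}\ge\frac12\|m\|_2B$ and $B\ge\sum_is_i^2=1$. Splitting at $s_i=3^{-q}$ and applying Cauchy--Schwarz to the small values gives
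\[
\sum_is_i\le B+\sqrt{rB/3^q}\le B\big(1+\sqrt{r/3^q}\big).
\]
So Assumption~\ref{as:lmo} holds with $\kappa^{-1}=2(1+\sqrt{r/3^q})$.

\section{Proofs}\label{app:proofs}

Auxiliary notation is local to each subsection.

\subsection{Upper bound}

For a random sequence $z=(z^k)_{k\ge0}$ and $\beta\in(0,1)$, define
\[
(A_\beta z)^k:=\sum_{i=0}^k\beta(1-\beta)^{k-i}z^i,\qquad
\cN(z):=\frac1K\sum_{k=0}^{K-1}\E\|z^k\|_\star .
\]
The operators $A_\beta$ are convolutions, so they commute. Their weights are nonnegative and sum to at most one, so $\cN(A_\beta z)\le\cN(z)$. Write $h^k:=\nabla f(x^k)$ and $\mu^k:=m^{k+1}$. By \eqref{eq:p},
\begin{equation}\label{eq:split}
\mu=A_\alpha(h+\xi+\lambda u)=A_\alpha h+\lambda p .
\end{equation}
The last two updates in Algorithm~\ref{alg:main} give $v^{k+1}=(1-\alpha\kappa)v^k+\alpha u^{k+1}$. Since $u^0=v^0=0$, it follows that
\begin{equation}\label{eq:slow}
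A_{\alpha\kappa}u=\kappa v .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:feedback}}

\begin{proof}
Put $s=\sigma/\lambda$ and $b=1-\kappa\in[1/2,1)$. We have $\hat d^k=u^{k+1}+bv^k$, and we treat the two summands separately. Quantities with index $-1$ are zero.

\textbf{1. The term containing $u^{k+1}$.}
We have $\E\|\hat d^k\|_2^2\le\rho^2$. By convexity, $\E\|v^k\|_2^2\le\rho^2$, and hence $\E\|u^{k+1}\|_2^2\le4\rho^2$.

Let $\tilde p^k=(1-\alpha)p^{k-1}+\alpha u^k$. This vector is $\cF_k$-measurable and $p^k=\tilde p^k+\alpha\xi^k/\lambda$, so $\E\|p^k\|_2^2\le\E\|\tilde p^k\|_2^2+\alpha^2s^2$. Expanding $\|\tilde p^{k+1}\|_2^2$ and using $(1-\alpha)^2\le1$ gives
\[
\E\|\tilde p^{k+1}\|_2^2\le\E\|\tilde p^k\|_2^2+2\alpha(1-\alpha)\E\inp{p^k}{u^{k+1}}+\alpha^2(s^2+4\rho^2).
\]
Sum over $k<K$, and use $\tilde p^0=0$ and $2(1-\alpha)\ge1$. This yields
\begin{equation}\label{eq:pu}
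\frac1K\sum_{k<K}\E\inp{p^k}{u^{k+1}}\ge-\alpha(s^2+4\rho^2).
\end{equation}

\textbf{2. The term containing $v^k$.}
Let $y^k=v^k-p^k$. Subtracting the two recursions gives, for $k\ge0$,
\[
y^k=(1-\alpha)y^{k-1}+\alpha bv^{k-1}-\alpha\xi^k/\lambda .
\]
The first two terms are $\cF_k$-measurable. By convexity of the squared norm,
\[
\E\|y^k\|_2^2\le(1-\alpha)\E\|y^{k-1}\|_2^2+\alpha b^2\E\|v^{k-1}\|_2^2+\alpha^2s^2 .
\]
Let $Y=\frac1K\sum_{k<K}\E\|y^k\|_2^2$. Averaging gives $Y\le(1-\alpha)Y+\alpha b^2V+\alpha^2s^2$, that is, $Y\le b^2V+\alpha s^2$. Moreover,
\[
\inp{p^k}{v^k}=\|v^k\|_2^2-\inp{y^k}{v^k}\ge\tfrac12\|v^k\|_2^2-\tfrac12\|y^k\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:pv}
\frac1K\sum_{k<K}\E\inp{p^k}{v^k}\ge\frac{1-b^2}2V-\frac{\alpha s^2}2 .
\end{equation}

\textbf{3. Combining the bounds.}
Add $b$ times \eqref{eq:pv} to \eqref{eq:pu}. The claim follows because $b\le1$ and $b(1-b^2)/2=\kappa b(1+b)/2\ge3\kappa/8$.
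\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $D=\frac{\Delta^0}{K\gamma}+\frac{L\gamma}\alpha$.

\textbf{1. The lag of a moving average.}
Fix $\beta\in(0,1)$ and let $e=h-A_\beta h$. Then $e^0=(1-\beta)h^0$ and $e^k=(1-\beta)(e^{k-1}+h^k-h^{k-1})$ for $k\ge1$. Assumptions~\ref{as:lmo} and~\ref{as:smooth} give $\E\|h^k-h^{k-1}\|_\star\le L\gamma$. Minimizing the quadratic upper bound on $f$ at $x^0$ gives $\|h^0\|_\star\le\sqrt{2L\Delta^0}$. Hence
\[
\E\|e^k\|_\star\le(1-\beta)^{k+1}\sqrt{2L\Delta^0}+L\gamma\,\frac{1-\beta}\beta .
\]
The average of $(1-\beta)^{k+1}$ over $k<K$ is at most $\min\{1,1/(\beta K)\}\le(\beta K)^{-1/2}$. By AM--GM, $\sqrt{2L\Delta^0/(\beta K)}\le\frac{\Delta^0}{2K\gamma}+\frac{L\gamma}\beta$. Thus
\begin{equation}\label{eq:lag}
\cN(h-A_\beta h)\le\frac{\Delta^0}{2K\gamma}+\frac{2L\gamma}\beta-L\gamma .
\end{equation}

\textbf{2. Descent.}
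Smoothness gives $f(x^{k+1})\le f(x^k)+\gamma\inp{h^k}{\hat d^k}+\frac{L\gamma^2}2\|\hat d^k\|^2$. Summing and taking expectations,
\[
-\frac1K\sum_{k<K}\E\inp{h^k}{\hat d^k}\le\frac{\Delta^0}{K\gamma}+\frac{L\gamma}2 .
\]
By \eqref{eq:split}, $h=\mu-\lambda p+(h-A_\alpha h)$. The $k$th entry of each sequence is determined before $\hat d^k$ is drawn. Assumption~\ref{as:lmo} and \eqref{eq:lag} therefore imply
\[
\kappa\,\cN(\mu)+\frac\lambda K\sum_{k<K}\E\inp{p^k}{\hat d^k}\le\frac{\Delta^0}{K\gamma}+\frac{L\gamma}2+\cN(h-A_\alpha h)\le2D .
\]
Applying Lemma~\ref{lem:feedback} and dividing by $\kappa$, we obtain
\begin{equation}\label{eq:energy}
\cN(\mu)+\frac38\lambda V\le\frac1\kappa\left[2D+\frac{3\alpha\sigma^2}{2\lambda}+4\alpha\lambda\rho^2\right].
\end{equation}

\textbf{3. Stationarity.}
Let $\theta=\alpha\kappa$. Apply $A_\theta$ to \eqref{eq:split}, commute the averages, and use \eqref{eq:slow}. This gives the identity
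\[
h=(h-A_\theta h)+A_\theta(h-A_\alpha h)+A_\theta\mu-A_\alpha A_\theta\xi-\lambda\kappa A_\alpha v .
\]
By \eqref{eq:lag}, the first two terms contribute at most $2D/\kappa+2D\le3D/\kappa$ to $\cN(h)$. The $\xi^k$ are martingale differences, so
\[
\E\|(A_\theta\xi)^k\|_2^2\le\sigma^2\theta^2\sum_{j\ge0}(1-\theta)^{2j}\le\theta\sigma^2 .
\]
Also, $\cN(v)\le\rho\sqrt V$ by Jensen's inequality. Consequently,
\[
\cN(h)\le\frac{3D}\kappa+\cN(\mu)+\rho\sigma\sqrt{\alpha\kappa}+\lambda\kappa\rho\sqrt V .
\]
By AM--GM,
\[
\rho\sigma\sqrt{\alpha\kappa}\le\frac{\alpha\sigma^2}{2\kappa\lambda}+\frac12\kappa^2\lambda\rho^2,\qquad
\lambda\kappa\rho\sqrt V\le\frac38\lambda V+\frac23\kappa^2\lambda\rho^2 .
\]
Together with \eqref{eq:energy}, these bounds give
\[
\cN(h)\le\frac1\kappa\left[5D+\frac{2\alpha\sigma^2}\lambda+4\alpha\lambda\rho^2\right]+\frac76\kappa^2\lambda\rho^2,
\]
which implies the theorem.
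\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $B=L\Delta^0/K$. With the stated $\gamma$ and $\lambda$, the bracket in Theorem~\ref{thm:upper} equals
\[
10\sqrt{B/\alpha}+4\rho\sigma\sqrt{\alpha(2\alpha+\kappa^3)}\le10\sqrt{B/\alpha}+4\sqrt2\,\rho\sigma\alpha+4\rho\sigma\sqrt{\alpha\kappa^3}.
\]
The choice of $\alpha$ gives
\begin{gather*}
\sqrt{B/\alpha}\le\sqrt{2B}+(B\rho^2\sigma^2\kappa^3)^{1/4}+(B\rho\sigma)^{1/3},\\
\rho\sigma\alpha\le(B\rho\sigma)^{1/3},\qquad
\rho\sigma\sqrt{\alpha\kappa^3}\le(B\rho^2\sigma^2\kappa^3)^{1/4}.
\end{gather*}
Collecting terms and dividing by $\kappa$ proves \eqref{eq:rate}. The complexity follows by making each of its terms at most $\varepsilon/3$.
\end{proof}

\subsection{Lower bound for span methods}

The proof places a hard chain function on a subspace that neither gradients nor oracle answers can leave. Directions outside this subspace give much faster descent, and the difficulty is to prevent them from enlarging $f(0)-\inf f$. For this purpose we combine two copies of a chain in the style of \citet{carmon2020}, at different length scales.

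Below, $C$ denotes an absolute constant that may change from line to line. For $z\in\R^N$, let $\operatorname{prog}(z)$ be the largest index of a nonzero coordinate, with $\operatorname{prog}(0)=0$. Hessians are measured in the Euclidean operator norm.

\begin{lemma}[A Chain and Its Lifting]\label{lem:chain}
There are absolute constants $c_0,C_0>0$ with the following property. For every $\tau\in(0,1]$ and every $N\ge N_0(\tau)$, there are smooth functions $F:\R^N\to\R$ and $H:\R^N\times\R^N\to\R$ such that:
\begin{enumerate}
\item[(a)] $|F|\le N$, $\|\nabla F\|_\infty\le C_0$ and $\|\nabla^2F\|\le C_0$;
\item[(b)] $\operatorname{prog}(\nabla F(z))\le\operatorname{prog}(z)+1$;
\item[(c)] $\|\nabla F(z)\|_2\ge c_0$ whenever $z_N=0$;
\item[(d)] $H(z,0)=0$, $\nabla_wH(z,0)=\nabla F(z)$, $|H|\le C_0\tau N$ and $\|\nabla^2H\|\le C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1. Construction of $F$.}
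Fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Let
\[
\varphi_t(a,b)=\Gamma(ta)\,\Gamma\big(t(b+2)/4\big).
\]
Both partial derivatives of $\varphi_t$ are nonnegative, and $0\le\varphi_\tau\le\varphi_1\le1$. Put $z_0=1$ and $M=\tau N$. For each sign $\omega\in\{+1,-1\}$, define
\[
P_\omega(z)=\sum_{i=1}^N\varphi_1(\omega z_{i-1},\omega z_i),\qquad
S_\omega(z)=\sum_{i=1}^N\varphi_\tau(\omega z_{i-1},\omega z_i),\qquad
Q_\omega=P_\omega-S_\omega\ge0 .
\]
Set
\[
F=-\sum_\omega\omega\left[S_\omega+M\big(1-e^{-Q_\omega/M}\big)\right].
\]
Differentiating gives
\begin{equation}\label{eq:gradF}
-\nabla F=\sum_\omega\omega\left[\nabla S_\omega+e^{-Q_\omega/M}\nabla Q_\omega\right]
=\sum_\omega\left[\big(1-e^{-Q_\omega/M}\big)\,\omega\nabla S_\omega+e^{-Q_\omega/M}\,\omega\nabla P_\omega\right].
\end{equation}
The vectors $\omega\nabla S_\omega$ and $\omega\nabla P_\omega$ are coordinatewise nonnegative, so the last sum has no cancellation.

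We use two elementary facts.
\begin{enumerate}
\item[(F1)] Suppose the $i$th term of a sum depends only on coordinates with indices $i-1,i,i+1$, and has second derivatives bounded by $C$. Then the Hessian of the sum has absolute row sums at most $C$, and hence operator norm at most $C$.
\item[(F2)] If $\psi\ge0$ and $\|\nabla^2\psi\|\le C$ everywhere, then $\|\nabla\psi\|_2^2\le2C\psi$. This follows by taking a gradient step of size $1/C$.
\end{enumerate}
By (F1), the Hessians of $S_\omega$ and $Q_\omega$ are bounded by $C$. By (F2), $\|\nabla Q_\omega\|_2^2\le CQ_\omega$.

\textbf{2. Properties (a) and (b).}
Each bracket in the definition of $F$ lies in $[0,P_\omega]\subseteq[0,N]$, so $|F|\le N$. The bound on $\|\nabla F\|_\infty$ follows from \eqref{eq:gradF}. The Hessian of $M(1-e^{-Q_\omega/M})$ is
\[
e^{-Q_\omega/M}\big(\nabla^2Q_\omega-\nabla Q_\omega\nabla Q_\omega^\top/M\big),
\]
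and its norm is at most $Ce^{-Q_\omega/M}(1+Q_\omega/M)\le C$. This proves (a).

If $i>\operatorname{prog}(z)+1$, then $z_{i-1}=z_i=0$. Since $\Gamma(0)=\Gamma'(0)=0$, we get $\partial_iP_\omega=\partial_iS_\omega=0$. This proves (b).

\textbf{3. Property (c).}
Let $z_N=0$. Let $j\ge1$ be the first index with $|z_j|<1$, and let $\omega$ be the sign of $z_{j-1}$. Then $\omega z_{j-1}\ge1$, so
\[
\omega\,\partial_jP_\omega(z)\ge c_1:=\tfrac14\min_{[1/4,3/4]}\Gamma'>0 .
\]
If $Q_\omega(z)\le M$, then \eqref{eq:gradF} gives $\|\nabla F(z)\|_2\ge c_1/e$.

Suppose instead that $Q_\omega(z)>M=\tau N$. Each of the $N$ summands of $Q_\omega$ is at most one. Hence at least $\tau N/2$ of the pairs $(\omega z_{i-1},\omega z_i)$ lie in
\[
\Omega=\{(a,b):\varphi_1(a,b)-\varphi_\tau(a,b)\ge\tau/2\}.
\]
We claim that $(\partial_a+\partial_b)\varphi_\tau\ge\zeta$ on $\Omega$, for some $\zeta=\zeta(\tau)>0$.

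Define $a_0,a_1\in(0,1)$ by $\Gamma(a_0)=\tau/2$ and $\Gamma(a_1)=\sqrt{1-\tau/2}$. On $\Omega$ we have $\varphi_1\ge\tau/2$, so both arguments $\tau a$ and $\tau(b+2)/4$ are at least $\tau a_0$. We also have $\varphi_\tau\le1-\tau/2$, so one of these arguments is at most $a_1$. Differentiating in that argument proves the claim with
\[
\zeta=\frac\tau4\,\Gamma(\tau a_0)\min_{[\tau a_0,\,a_1]}\Gamma' .
\]
We discard the pair with $i=1$, because $z_0$ is not a variable. The remaining pairs give $\|\nabla S_\omega\|_1\ge(\tau N/2-1)\zeta$. Hence $\|\nabla S_\omega\|_2\ge(\tau N/2-1)\zeta/\sqrt N\ge c_1$ for $N\ge N_0(\tau)$. Now \eqref{eq:gradF} gives $\|\nabla F(z)\|_2\ge(1-1/e)c_1$. So (c) holds with $c_0=c_1/e$.

\textbf{4. Property (d).}
Define
\[
U_\omega=\sum_{i=1}^N\partial_iS_\omega(z)\sin w_i,\qquad
W_\omega=\sum_{i=1}^N\partial_iQ_\omega(z)\sin w_i,\qquad
R_\omega=Q_\omega(z)+\sum_{i=1}^N\sin^2w_i,
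\]
and set
\[
H(z,w)=-\sum_\omega\omega\left[U_\omega+e^{-R_\omega/M}W_\omega\right].
\]
At $w=0$ we have $U_\omega=W_\omega=0$ and $R_\omega=Q_\omega$. The two identities in (d) then follow from \eqref{eq:gradF}.

We now omit the subscript $\omega$. By (F1), the Hessians of $U$, $W$ and $R$ in $(z,w)$ are bounded by $C$. By (F2), $\|\nabla R\|_2\le C\sqrt R$. Cauchy--Schwarz gives $|W|\le\|\nabla Q\|_2\sqrt R\le C'R$ for an absolute constant $C'$. Applying (F2) to the nonnegative function $C'R+W$ then gives $\|\nabla W\|_2\le C\sqrt R$. The Hessian of $e^{-R/M}W$ is
\[
e^{-R/M}\left[\nabla^2W-\frac{\nabla R\nabla W^\top+\nabla W\nabla R^\top+W\nabla^2R}{M}+\frac{W\,\nabla R\nabla R^\top}{M^2}\right].
\]
Its norm is at most $Ce^{-R/M}(1+R/M+R^2/M^2)\le C$. Finally, $|e^{-R/M}W|\le C'M$, and $|U|\le C\tau N$ because $|\partial_iS|\le C\tau$. This proves (d).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

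\begin{proof}
Set
\[
\tau=\max\{1-\delta,\ (r-1)^{-1/2}\}\in(0,1],\qquad \nu=\frac1{\tau(r-1)}\le\tau .
\]
Take $F$ and $H$ from Lemma~\ref{lem:chain}, with $N$ chosen below, and let $n=rN$.

\textbf{1. An invariant subspace.}
Divide the columns of $x\in\R^{r\times rN}$ into $r$ consecutive groups of size $N$. Let $x_{[j]}\in\R^N$ be the part of row $j$ in group $j$, so that $\|x_{[j]}\|_2\le\|x\|$. For $a\in\R^N$, let $T(a)$ be the matrix with $x_{[1]}=a$, with $x_{[j]}=\tau a$ for $j\ge2$, and with all other entries zero.

The rows of $T(a)$ are orthogonal, so its singular values are $\|a\|_2,\tau\|a\|_2,\dots,\tau\|a\|_2$. Since $1-\delta\le\tau\le1$, definition \eqref{eq:oracle} gives
\begin{equation}\label{eq:inv}
\mathsf O_\delta(T(a))=-T(a)/\|a\|_2\qquad(a\ne0).
\end{equation}
Using $\nu^2\le\nu\tau=1/(r-1)$, we also obtain
\begin{equation}\label{eq:norms}
\|\nu T(a)\|_\star=(\nu+1)\|a\|_2\ge\|a\|_2,\qquad
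\|\nu T(a)\|_2^2=\Big(\nu^2+\frac1{r-1}\Big)\|a\|_2^2\le\frac4r\|a\|_2^2 .
\end{equation}

\textbf{2. The objective.}
Let
\[
f_0(x)=(\tau+\nu)F(x_{[1]})+H\Big(x_{[1]},\ \frac1{r-1}\sum_{j=2}^rx_{[j]}-\tau x_{[1]}\Big).
\]
The two arguments of $H$ are linear in $x$, with Euclidean norms at most $\|x\|$ and $2\|x\|$. By Lemma~\ref{lem:chain}(a,d), $f_0$ is therefore $C_1$-smooth in the spectral norm, and $f_0(0)-\inf f_0\le C_2\tau N$. Both constants are absolute.

At $x=T(z)$, the second argument of $H$ vanishes. By (d), the first block of $\nabla f_0$ is $(\tau+\nu)\nabla F(z)-\tau\nabla F(z)$, and each other block is $\nabla F(z)/(r-1)$. That is,
\begin{equation}\label{eq:gradinv}
\nabla f_0(T(z))=\nu\,T(\nabla F(z)).
\end{equation}
Now put
\[
\eta=\frac{4\varepsilon}{c_0},\qquad \ell=\frac{C_1\eta}L,\qquad
N=\left\lfloor\frac{L\Delta^0}{C_1C_2\tau\eta^2}\right\rfloor,\qquad f(x)=\eta\ell\,f_0(x/\ell).
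\]
For small $\varepsilon$ we have $N\ge\max\{1,N_0(\tau)\}$, and $f$ satisfies Assumption~\ref{as:smooth}. By \eqref{eq:norms}, \eqref{eq:gradinv} and (c),
\begin{equation}\label{eq:large}
\|\nabla f(\ell T(z))\|_\star\ge4\varepsilon\qquad\text{whenever }z_N=0 .
\end{equation}

\textbf{3. The stochastic gradient.}
Let $p=4C_0^2\eta^2/(r\sigma^2)$, which is at most one for small $\varepsilon$. Each request draws an independent $Z\sim\operatorname{Bernoulli}(p)$. At the point $\ell T(z)$, the response is $\eta\nu T(\tilde g)$. Here $\tilde g$ is $\nabla F(z)$ with coordinate $\operatorname{prog}(z)+1$, if it exists, multiplied by $Z/p$. At all other points the response is the exact gradient.

This estimator is unbiased. By (a) and \eqref{eq:norms}, its variance is at most $4\eta^2C_0^2/(rp)=\sigma^2$.

\textbf{4. Counting requests.}
Suppose that exactly $j<N$ gradient requests so far have had $Z=1$. We claim that
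\[
\cW\subseteq\{T(z):\operatorname{prog}(z)\le j\}.
\]
The right side is a linear subspace, and the claim follows by induction on the number of steps. An LMO request does not enlarge $\cW$, by \eqref{eq:inv}. A gradient request reveals at most one new coordinate, by (b), and does so only if $Z=1$.

If the method makes at most $N/(2p)$ gradient requests, Markov's inequality shows that, with probability at least $1/2$, fewer than $N$ of them have $Z=1$. On this event \eqref{eq:large} applies to $\hat x$. Hence $\E\|\nabla f(\hat x)\|_\star\ge2\varepsilon$. Finally,
\[
\frac N{2p}\ge c'\,\frac{rL\Delta^0\sigma^2}{\tau\varepsilon^4},\qquad
\frac1\tau\ge\frac1{\sqrt2}\min\Big\{\frac1{1-\delta},\sqrt r\Big\},
\]
for an absolute constant $c'>0$.
\end{proof}

\subsection{Lower bound without feedback}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Put $\tau=1-\delta$, $b=136\tau\varepsilon$ and $\bar\sigma^2=(r-1)\sigma^2$. Note that $b\le\varepsilon/3$.

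\textbf{1. Reduction to two coordinates.}
We use functions of $y_1=x_{11}$ and $y_2=\frac1{r-1}\sum_{j=2}^rx_{jj}$, which satisfy $\|y\|_\infty\le\|x\|$. A gradient $(g_1,g_2)$ in $y$ corresponds to the matrix $\operatorname{diag}(g_1,\frac{g_2}{r-1},\dots,\frac{g_2}{r-1})$, whose nuclear norm is $|g_1|+|g_2|$. Thus $L$-smoothness in $\|\cdot\|_\infty$ implies $L$-smoothness in the spectral norm, and noise of variance $\bar\sigma^2$ in $g_2$ is admissible.

The oracle returns $\operatorname{diag}(\hat d_1,\hat d_2,\dots,\hat d_2)$, which moves $y$ by $\gamma(\hat d_1,\hat d_2)$. Condition \eqref{eq:additive} holds if $\hat d_i\in\{-\tau\operatorname{sign}m_i,\,-\operatorname{sign}m_i\}$ for $m_i\neq0$, and $|\hat d_i|\le1$ for $m_i=0$.

Let $\ell(y)=\varepsilon y_1+h(y_2)$. In each case below, $h(0)=0$, $|h'|\le3b$, and $h'$ is $(L/2)$-Lipschitz. Let $\Phi(t)=t$ for $t\ge-\Delta^0/2$. To the left of that point, let $\Phi'$ fall linearly to zero at $-3\Delta^0/2$ and then stay zero. We take $f=\Phi\circ\ell$. Then $f(0)=0$ and $f\ge-\Delta^0$, and the smoothness constant of $f$ is at most $L/2+(2\varepsilon)^2/\Delta^0\le L$.

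On the set $\{\ell\ge-\Delta^0/2\}$ we have $\nabla f=\nabla\ell$, and so $\|\nabla f\|_\star\ge\varepsilon$. It therefore suffices to run \eqref{eq:plain} on $\ell$ and show that the iterates remain in this set. The first coordinate is noiseless, so $m_1^{k+1}>0$, and the oracle always chooses $\hat d_1=-\tau$. This lowers $\ell$ by $\gamma\tau\varepsilon$ per step.

\textbf{2. Large lag: $L\gamma\ge256\alpha b$.}
We use no noise. Let $j=\lceil16b/(L\gamma)\rceil-1\ge0$, so that $j\gamma<16b/L$ and $\alpha j<1/16$. Define $h'$ periodically, with one period starting at $0$. It equals $-b$ on an interval of length $7j\tau\gamma$. On the following interval, of length $(j+1)\gamma$, it rises linearly to $3b$ at the midpoint and returns linearly to $-b$. Its slope is at most $8b/((j+1)\gamma)\le L/2$ in absolute value, and its mean on the second interval is $b$.

The oracle works in cycles of $8j+1$ steps. In each cycle it takes $\hat d_2=\tau$ for $7j$ steps and then $\hat d_2=1$ for $j+1$ steps, so that $y_2$ crosses exactly one period. These answers are admissible provided $m_2^{k+1}<0$, which we prove by induction on $k$.

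In each cycle, the first $7j+1$ sampled derivatives equal $-b$, and the remaining $j$ are at most $3b$. If $j=0$, the claim is immediate. Otherwise, two momentum weights $\alpha(1-\alpha)^{k-i}$ from the same cycle have ratio at least $(1-\alpha)^{8j}>1/2$. Since $(7j+1)/2>3j$, every complete or partial cycle contributes a negative amount to $m_2^{k+1}$. The initial value $m_2^0\in\{0,-b\}$ contributes a nonpositive amount. This proves the claim.

Over a full cycle, $\ell$ changes by
\[
(j+1)\gamma b-7j\tau\gamma b-(8j+1)\gamma\tau\varepsilon\ \ge\ (j+1)\gamma(b-15\tau\varepsilon)\ \ge\ 0 .
\]
At any intermediate iterate of a cycle, $\ell$ is below its value at the start of that cycle by at most
\[
j\gamma(b+15\tau\varepsilon)\le32b^2/L\le\Delta^0/2 .
\]
Hence $\ell(y^k)\ge-\Delta^0/2$ for all $k$.

\textbf{3. Large noise: $L\gamma<256\alpha b$ and $\alpha\bar\sigma^2\ge8b^2$.}
Take $h(t)=bt$ and $g_2^k=2b-bZ_k/p$, where $p=\alpha/8$ and the $Z_k$ are independent $\operatorname{Bernoulli}(p)$ variables. This estimator has mean $b$ and variance at most $8b^2/\alpha\le\bar\sigma^2$. The oracle chooses $\hat d_2=1$ if $m_2<0$, and $\hat d_2=-\tau$ otherwise.

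Let $j=\lceil1/(2\alpha)\rceil\le1/\alpha$. The value $m_2^0$ and all the $g_2^k$ are at most $2b$. So if $Z_i=1$ and $i\le k\le i+j-1$, then
\[
m_2^{k+1}\le2b-8b(1-\alpha)^{k-i}<0 .
\]
Divide time into blocks of $2j$ steps. Call a block good if $Z_i=1$ for one of its first $j$ indices. Blocks are good independently, each with probability at least $1-e^{-1/16}\ge1/17$.

Put $a=4j\gamma\tau\varepsilon$. Each step changes $\ell$ by at least $-2\gamma\tau\varepsilon$, plus $\gamma b$ if $m_2<0$. Hence $\ell$ never falls by more than $a$ within a block. Since $j\gamma b=34a$, block $t$ changes $\ell$ by at least $aY_t$, where $Y_t=34\cdot\mathbf 1\{\text{block $t$ is good}\}-1$. We have
\[
\E e^{-Y_t/34}\le\exp\Big(\frac1{34}-\frac{1-e^{-1}}{17}\Big)\le1 .
\]
By the maximal inequality for nonnegative supermartingales, all partial sums of the $Y_t$ exceed $-34$ with probability at least $1-1/e$. On this event, $\ell(y^k)\ge-35a$ for all $k$. Finally,
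\[
35a\le35\cdot1024\cdot136\,\tau^2\varepsilon^2/L\le20\varepsilon^2/L\le\Delta^0/2 .
\]

\textbf{4. Small steps: $L\gamma<256\alpha b$ and $\alpha\bar\sigma^2<8b^2$.}
In this case $\gamma<2048b^3/(L\bar\sigma^2)$. Take $h=0$, no noise, and $\hat d_2=0$. Then $\ell(y^k)=-k\gamma\tau\varepsilon$. This is at least $-\Delta^0/2$ for all $k$ up to
\[
\frac{\Delta^0}{2\gamma\tau\varepsilon}\ \ge\ \frac{(r-1)L\Delta^0\sigma^2}{4096\cdot136^3\,\tau^4\varepsilon^4}.
\]
The three cases cover all $(\gamma,\alpha)$, and $r-1\ge r/2$. This proves the theorem.
\end{proof}

\end{document}
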